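# On the Number of Guard Columns in Faithfully Rounded Multiplier Arrays with Arbitrary Recoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A faithfully rounded $n$-bit multiplier may drop most of the lower half of its partial product array, but AND arrays and Booth arrays both keep about $\log_2 n$ guard columns. We ask whether a better recoding of the operands could remove them. We allow any array of $r$ rows in which each row is an integer function of one operand times an integer function of the other. For $\sqrt n\le r\le 2^n$ we determine the least number of guard columns up to an additive constant. Linearly many rows need $\log_2 n-O(1)$ guard columns, and a bounded number of guard columns needs exponentially many rows.

With the row count of a radix-$R$ multiplier and $r\to\infty$, the least worst-case error, in units of the lowest column, lies between $(R-e/2)r/(2\pi e)$ and $Rr/(2\pi e)$ to leading order. The least standard deviation obeys the same bounds with $\sqrt r$ in place of $r$. The upper bounds are achieved by commutative arrays built from lattices. In this limit, the commutative radix-4 Booth array of Drane, Coward, Temel and Leslie-Hurd is between 1.77 and 2.33 columns from optimal in worst-case error. The results count rows and columns, and make no claim about circuit area.

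## 1. Introduction

When only the upper half of a product is needed, a multiplier can omit its $k$ least significant columns. It cannot omit all $n$ of them, because the lost terms add up to many units of the lowest remaining column. The $g=n-k$ columns kept to absorb this error are the guard columns. They lie in the tallest part of the array, and their sum bits are thrown away.

Drane, Coward, Temel and Leslie-Hurd [1] made truncated Booth multipliers commutative by recoding both operands before truncating. Their recoding also changes the error. Its range has length about $k2^k$ for an AND array and about $\frac45k2^k$ for their array. Their construction is commutative for any recoding applied to both operands, so it is natural to ask which recoding is best. In particular, could a redundant or non-local recoding make the deleted terms cancel, and so remove the factor $k$?

We show that it cannot, unless the number of rows grows faster than linearly. The error of an array with few rows is a matrix of low rank, yet its entrywise exponential is a Fourier matrix. These two facts force the error to be large. We then construct commutative arrays that meet the resulting bound, including its leading constant in the limit of large radix. In that limit their worst-case error is smaller than Booth's by a factor of $\pi e/2\approx4.27$.

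Section 2 defines the arrays and reviews earlier work. Section 3 proves the error bounds and converts them into conditions for faithful rounding. Section 4 compares the bounds with Booth recoding and gives explicit recoders.

The contributions are:

- lower bounds on the worst-case error and standard deviation of every array of $r$ product rows (Lemma 2 and Theorem 3);
- commutative arrays that match both bounds as the word length and then the radix grow (Theorem 6);
- the resulting threshold for faithful rounding, $2^g\approx Rr/(\pi e)$, in the same limit (Theorem 8);
- the least number of guard columns, up to an additive constant, for all $\sqrt n\le r\le2^n$ (Theorem 9).

## 2. Background

### 2.1. Multiplier Arrays

Let $I$ be the set of $n$-bit integers, signed or unsigned. For $0\le k\le n$, an **$(r,k)$-array** is a function

$$M(a,b)=2^k\sum_{i=1}^r f_i(a)\,h_i(b),\qquad f_i,h_i:I\to\mathbb Z. \tag{1}$$

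The functions $f_i,h_i$ are arbitrary. We call the $r$ terms *rows* and write $ab=M+\Delta$. The array is *commutative* if $M(a,b)=M(b,a)$. It is *truncated* if $\Delta$ depends only on $a$ and $b$ modulo $2^k$. We measure its error, after the best constant correction, by

$$E=\frac{\max\Delta-\min\Delta}{2\cdot2^k},\qquad \sigma=\frac{\sqrt{\operatorname{Var}\Delta}}{2^k},$$

where the variance is for independent uniform operands.

A hardware row that is an arbitrary function of $b$ and of $t$ bits of a recoding of $a$ counts as at most $2^t$ rows in (1). Thus truncated AND arrays and truncated Booth arrays of fixed radix have $r=O(n)$. This remains true after adding $O(n)$ compensation bits that each read $O(1)$ bits of one recoded operand. If a design first sums many terms of lower weight and then rounds that sum, we regard those lower columns as part of the array.

### 2.2. Faithfully Rounded Multiplication

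As in [1], the multiplier adds a constant $C\in2^k\mathbb Z$ and discards the low $n$ bits. Its output is

$$y'=M+C-D,\qquad D=(M+C)\bmod 2^n .$$

The array is *faithful* if some $C$ gives $|y'-ab|<2^n$ for all operands. It has $g=n-k$ *guard columns*.

Earlier work reduces the error of a given array by constant correction [2], variable correction [3], carry prediction [4] or adaptive compensation of Booth rows [5]. Conditions for faithful rounding are derived for several such schemes in [6], and for the doubly recoded radix-4 array in [1]. Optimal tilings for FPGAs are computed in [7]. Each of these works fixes the representation of the operands. We know of no earlier lower bound that holds for all representations.

The closest rank result is due to Shi [8], who proves that the matrix of least residues $ab\bmod N$ has rank $N/2+o(N)$. In our terms this concerns the single array $M=2^k\lfloor ab/2^k\rfloor$.

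### 2.3. Polynomials and Lattices

The lower bound combines three known tools: entrywise polynomials of low-rank matrices [9], spectral bounds for Hadamard matrices [10], and Chebyshev approximation of the Fourier kernel (see, for example, [11]).

The constructions draw on Voronoi codes [12] and on lattice-reduced digit strings in modular arithmetic [13]. They also draw on the dithered nested lattices that Ordentlich and Polyanskiy [14] use to quantize vectors for inner products. The near isotropy of good Voronoi cells goes back to Zamir and Feder [15].

We use two published results in the following form.

**Fact A** (Bernstein; [16, Theorem 8.2]). Let $f$ be analytic, with $|f|\le B$, inside the ellipse with foci $\pm1$ and semi-minor axis $\sinh s$. Then some polynomial of degree at most $d$ is within $2Be^{-ds}/(e^s-1)$ of $f$ on $[-1,1]$.

Write $\mu(L)$ for the covering radius of a lattice $L\subset\mathbb R^\rho$, $L^*$ for its dual, and $V_\rho$ for the volume of the unit ball. A *random lattice* is drawn from the unique $\mathrm{SL}_\rho(\mathbb R)$-invariant probability measure on lattices of covolume one.

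**Fact B** (Ordentlich, Regev and Weiss [17, Corollary 1.4]). There is an absolute constant $c_0$ such that a random lattice satisfies $V_\rho\,\mu(L)^\rho\le c_0\rho^3$ with probability tending to one as $\rho\to\infty$.

We call a lattice of covolume one *good* if it satisfies this inequality.

## 3. Methodology

Throughout, $\chi(x)=\exp(2\pi ix)$, and $[x]$ is the representative of $x$ modulo 1 in $[-\frac12,\frac12)$.

### 3.1. Doubly Recoded Arrays

We first put the construction of [1] in a form that allows any recoding. Let $R=2^w$ and $k=wm$. Set $\alpha_0=0$, and choose real numbers $\alpha_j\equiv a/R^j\pmod 1$ for $1\le j\le m$, depending only on $a\bmod 2^k$. The digits

$$A_i=R\alpha_{i+1}-\alpha_i\quad(0\le i<m),\qquad A_m=a/R^m-\alpha_m \tag{2}$$

are integers. They satisfy $\sum_{i<j}R^iA_i=R^j\alpha_j$ and $\sum_{i\le m}R^iA_i=a$. Define $\beta_j$ and $B_j$ from $b$ by the same rule. Then

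$$M=\sum_{i+j\ge m}R^{i+j}A_iB_j \tag{3}$$

is a commutative truncated $(m+1,k)$-array, and

$$\frac{\Delta}{2^k}=\sum_{i=0}^{m-1}A_i\beta_{m-i}=R\sum_{i=1}^m\alpha_i\beta_{m+1-i}-\sum_{i=1}^{m-1}\alpha_i\beta_{m-i}. \tag{4}$$

Booth recoding is the choice $\alpha_j=[a/R^j]$. It will be our benchmark. Its worst-case error for $R=4$ is given in [1].

**Lemma 1.** *For Booth recoding with fixed $R$,*

$$E=\frac{R^2}{4(R+1)}\,m+O(1),\qquad \sigma^2=\frac{2R^2+7}{288}\,m+O(1).$$

*Proof.* For $j<m$ we have $|A_j|,|B_j|\le R/2$ and $R\beta_{j+1}=B_j+\beta_j$. We claim that

$$R|\beta_{j+1}|+|\beta_j|\le R/2.$$

If $|B_j|\le R/2-1$, this follows from $|\beta_j|\le\frac12$. If $|B_j|=R/2$, then $B_j\beta_j\le0$ and equality holds. Summing over $j$ gives $(R+1)\sum_j|\beta_j|\le(mR+1)/2$, and (4) gives the upper bound on $E$.

The operand with digits $A_i=(-1)^{i+1}R/2$ has $\alpha_j=R((-1)^j-R^{-j})/(2R+2)$. Taking $b\equiv a$ and $b\equiv Ra\pmod{2^k}$ attains the bound, up to $O(1)$, with both signs.

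For the variance, Booth digits are linear in the operand bits, and adjacent digits share one bit. Away from the ends this gives $\mathbb EA_i=0$, $\mathbb EA_i^2=(R^2+2)/12$ and $\mathbb EA_iA_{i+1}=-R/8$. Non-adjacent digits are independent. Up to $O(R^{-j})$ we have $\mathbb E\beta_j=0$ and $\mathbb E\beta_j^2=1/12$. Expanding $\mathbb EB_j^2$ then gives $\mathbb E\beta_j\beta_{j+1}=-1/(24R)+O(R^{-j})$. Squaring (4) yields $\sigma^2=m\left(\frac{R^2+2}{144}+\frac1{96}\right)+O(1)$. ∎

### 3.2. The Error of an Arbitrary Array

**Lemma 2.** *Let $M$ be an $(r,k)$-array. Suppose that $\Delta/2^k$ lies in an interval of length $2T$ on a set $X\times Y\subseteq I\times I$ of size $\delta4^n>0$. Then for every integer $d\ge0$ and every $s>0$,*

$$\binom{r+1+d}{d}\ge(1-\varepsilon^2)\,\delta\,2^k,\qquad\text{where }\ \varepsilon=\frac{2\exp(2\pi T\sinh s-ds)}{e^s-1}. \tag{5}$$

*Proof.* By (1), the matrix $H=\Delta/2^k$ has rank at most $r+1$. Write $H(a,b)=\langle x_a,y_b\rangle$ with $x_a,y_b\in\mathbb R^{r+1}$.

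Apply Fact A to $\chi(Tx)$, with $B=\exp(2\pi T\sinh s)$. After rescaling and translating, we obtain a polynomial $p$ of degree at most $d$ within $\varepsilon$ of $\chi$ on the given interval. On $X\times Y$ put $P(a,b)=p(H(a,b))$. Each column of $P$ is a polynomial of degree at most $d$ in the coordinates of $x_a$. Hence $t=\operatorname{rank}P\le\binom{r+1+d}{d}$.

Since $M/2^k$ is an integer,

$$F(a,b):=\chi(H(a,b))=\chi(ab/2^k).$$

Up to reordering, $F$ on $I\times I$ is the Kronecker product of the Fourier matrix of order $2^k$ and the all-ones matrix of order $2^{n-k}$. Its squared operator norm is $4^n/2^k$, and restriction to $X\times Y$ does not increase this. The Eckart–Young theorem on $X\times Y$ now gives

$$\varepsilon^2\delta4^n\ \ge\ \|F-P\|_{\mathrm{Frob}}^2\ \ge\ \delta4^n-t\,4^n/2^k,$$

which implies (5). ∎

The function $\Phi(x)=(1+x)^{1+x}/x^x$ increases from 1 to $\infty$ on $(0,\infty)$. For real $R>1$, define $\nu(R)$ by $\Phi(\nu(R))=R$. By concavity, $\ln\Phi(x)=1+\int_x^{x+1}\ln t\,dt\le1+\ln(x+\frac12)$. Hence

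$$\nu(4)=1,\qquad \nu(R)\ge \frac Re-\frac12. \tag{6}$$

**Theorem 3.** *Fix $R>1$. Every sequence of $(r,k)$-arrays with $r\to\infty$ and $2^{k/r}\to R$ satisfies*

$$\liminf\frac Er\ge\frac{\nu(R)}{2\pi},\qquad \liminf\frac{\sigma}{\sqrt r}\ge\frac{\nu(R)}{2\pi}.$$

*The first bound also holds with $E$ replaced by the $T$ of Lemma 2, provided $\delta$ is bounded away from zero.*

*Proof.* Fix $0<s\le1$, put $\rho=r+1$, and take

$$d=\left\lceil \frac{2\pi T\sinh s+\ln(4/s)}s\right\rceil .$$

Then $\varepsilon\le\frac12$, so $\Phi(d/\rho)^\rho\ge\binom{\rho+d}d\ge\frac34\delta2^k$. Taking $\rho$-th roots gives $\liminf d/r\ge\nu(R)$. Thus $\liminf2\pi T/r\ge\nu(R)\,s/\sinh s$. Letting $s\to0$ proves the claims about $T$ and $E$.

The matrix $H=(\Delta-\mathbb E\Delta)/2^k$ has rank at most $r+2$. Take a singular value decomposition $H(a,b)=\sum_is_iu_i(a)v_i(b)$, with the $u_i$ and the $v_i$ orthonormal for the uniform probability measure on $I$. Then $\sum s_i^2=\sigma^2$, so $S:=\sum s_i\le\sqrt{r+2}\,\sigma$. By Cauchy–Schwarz,

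$$H(a,b)^2\le\Big(\sum_is_iu_i(a)^2\Big)\Big(\sum_is_iv_i(b)^2\Big).$$

Each factor has mean $S$. Fix $\eta>0$. By Markov's inequality, each factor is at most $(1+\eta)S$ on a fraction at least $\eta/(1+\eta)$ of $I$. The first part therefore applies with $T=(1+\eta)\sqrt{r+2}\,\sigma$. Let $\eta\to0$. ∎

### 3.3. Commutative Lattice Arrays

A *lift modulo $N$* is a real matrix $H$, indexed by residues modulo $N$, with $H(a,b)\equiv ab/N\pmod1$. Write $\|H\|_\infty$ for its largest absolute entry and $\|H\|_{\mathrm{rms}}$ for the root mean square of its entries. A lift need not be symmetric, since commutativity can be recovered by using it twice on half-length words.

**Lemma 4.** *Let $k\le n$, and let $H$ be a lift modulo $N=2^{\lfloor k/2\rfloor}$ of rank at most $\rho$. There is a commutative truncated $(2\rho+2,k)$-array with*

$$|\Delta|/2^k\le2\|H\|_\infty+\tfrac12,\qquad \sigma\le\sqrt2\,\|H\|_{\mathrm{rms}}+\tfrac12 .$$

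*Proof.* Put $P=2^k/N$, so that $P\in\{N,2N\}$. Write $a=a_0+Pa_1$ with $-P/2\le a_0<P/2$, and likewise for $b$. Define

$$\Delta/2^k=H(a_0,b_1)+H(b_0,a_1)+a_0b_0/2^k. \tag{7}$$

This is symmetric, depends only on the operands modulo $2^k$, and is congruent to $ab/2^k$ modulo 1.

Thus $(ab-\Delta)/2^k$ is an integer matrix of rank at most $2\rho+2$. Its row vectors generate a free abelian group of at most that rank. Expanding them in a basis $h_i$ of this group gives the form (1).

The last term of (7) has absolute value at most $\frac12$. For uniform operands, $a_0,a_1,b_0,b_1$ are independent and uniform modulo $N$, so the first two terms are independent. Both bounds follow. ∎

**Lemma 5.** *As $\rho\to\infty$, uniformly in $N\ge1$, there are lifts modulo $N$ of rank at most $\rho+2$ with*

$$\|H\|_\infty\le(1+o(1))\frac{\rho\,N^{1/\rho}}{2\pi e},\qquad \|H\|_{\mathrm{rms}}\le(1+o(1))\frac{\sqrt\rho\,N^{1/\rho}}{2\pi e}.$$

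*Proof.* **Good lattices.** By Stirling's formula, a good lattice $L$ has

$$2\pi e\,\mu(L)^2\le\rho+O(\log\rho). \tag{8}$$

The uniform distribution on its Voronoi cell has mean zero. Let $\Sigma$ be its covariance matrix, and let $\lambda_i$ be the eigenvalues of $2\pi e\Sigma$. By (8), $\sum\lambda_i\le\rho+O(\log\rho)$. The distribution has differential entropy zero, and the Gaussian maximizes entropy for a given covariance, so $\sum\ln\lambda_i\ge0$. Therefore

$$\sum_i(\lambda_i-1-\ln\lambda_i)=O(\log\rho).$$

The terms are nonnegative, so each $\lambda_i$ is $O(\log\rho)$. The inequality $(\lambda-1)^2\le2\max(1,\lambda)(\lambda-1-\ln\lambda)$ then gives $\sum(\lambda_i-1)^2=O(\log^2\rho)$. Hence

$$(2\pi e)^2\operatorname{tr}\Sigma^2\le\rho+O(\log^2\rho). \tag{9}$$

**A nested pair.** Take a random lattice $\Lambda$. Choose $\Gamma$ uniformly among its sublattices with $\Lambda/\Gamma\cong\mathbb Z/N$. The distributions of $N^{-1/\rho}\Gamma$ and of $\Lambda^*$ are $\mathrm{SL}_\rho(\mathbb R)$-invariant, so each is a random lattice (compare [17, Proposition 2.1]). By Fact B and a union bound, we can fix a pair for which both are good, once $\rho$ exceeds an absolute constant.

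By the Smith normal form, $\Lambda$ has a basis $u_1,\dots,u_\rho$ such that $Nu_1,u_2,\dots,u_\rho$ is a basis of $\Gamma$. Put $u=u_1$ and $v=u_1^*/N$, where $u_1^*$ is the first dual basis vector. Then

$$u\in\Lambda,\quad Nu\in\Gamma,\quad v\in\Gamma^*,\quad Nv\in\Lambda^*,\quad\langle u,v\rangle=1/N .$$

**The recoding.** Choose $\xi$ and $\zeta$ independently and uniformly from the Voronoi cells of $\Gamma$ and $\Lambda^*$. Let $x_a$ be a shortest vector of the coset $au+\xi+\Gamma$. Let $y_b$ be a shortest vector of the coset $bv+\zeta+\Lambda^*$. These cosets depend only on $a$ and $b$ modulo $N$.

For $\gamma\in\Gamma$ and $\omega\in\Lambda^*$, the numbers $\langle u,\omega\rangle$, $\langle\gamma,v\rangle$ and $\langle\gamma,\omega\rangle$ are integers. So $\langle x_a-\xi,\,y_b-\zeta\rangle\equiv ab/N\pmod 1$. It follows that

$$H(a,b)=\langle x_a,y_b\rangle-\big[\langle x_a-\xi,\zeta\rangle\big]-\big[\langle\xi,y_b\rangle\big]$$

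is a lift of rank at most $\rho+2$. The two bracketed terms contribute at most 1 in total.

We have $|\langle x_a,y_b\rangle|\le\mu(\Gamma)\mu(\Lambda^*)$, so (8) gives the first bound for every $\xi,\zeta$. For fixed $a,b$, the vectors $x_a,y_b$ are independent and uniform on the two Voronoi cells. Let $\Sigma_x,\Sigma_y$ be their covariance matrices. By Cauchy–Schwarz and (9),

$$\mathbb E\langle x_a,y_b\rangle^2=\operatorname{tr}(\Sigma_x\Sigma_y)\le(1+o(1))\frac{\rho\,N^{2/\rho}}{(2\pi e)^2}.$$

Averaging over $a,b$ shows that some choice of $\xi,\zeta$ also gives the second bound. ∎

**Theorem 6.** *As $r\to\infty$, uniformly in $n$ and $k\le n$, there are commutative truncated $(r,k)$-arrays satisfying both*

$$\frac{\max|\Delta|}{2^k}\le(1+o(1))\frac{r\,2^{k/(r-7)}}{2\pi e},\qquad \sigma\le(1+o(1))\frac{\sqrt r\,2^{k/(r-7)}}{2\pi e}.$$

*Proof.* Apply Lemma 5 with $\rho=\lfloor r/2\rfloor-3$ and $N=2^{\lfloor k/2\rfloor}$, and then apply Lemma 4. The array has $2\rho+6\le r$ rows, and $N^{1/\rho}\le2^{k/(r-7)}$. ∎

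When $2^{k/r}\to R$, Theorems 3 and 6 and (6) place the optimal values of both $E/r$ and $\sigma/\sqrt r$ asymptotically in the interval

$$\left[\frac{R}{2\pi e}-\frac1{4\pi},\ \frac R{2\pi e}\right]. \tag{10}$$

### 3.4. Faithfully Rounded Arrays

If $g\ge1$, the constant $C=2^{n-1}$ rounds $M$ to nearest. Thus

$$\max|\Delta|/2^k<2^{g-1}\quad\Longrightarrow\quad M\text{ is faithful}. \tag{11}$$

The converse needs more care. In an arbitrary array, a large error might occur only when the discarded bits $D$ happen to compensate for it. The next lemma limits this effect.

**Lemma 7.** *Let $M$ be a faithful $(r,k)$-array.*

1. *On $I\times I$, the error $\Delta/2^k$ lies in an interval of length $3\cdot2^g$.*
2. *If $M$ is truncated, then for odd $b$ it lies in an interval of length $2^g+1$.*
3. *For each $0<\eta<1$ there is a constant $c_\eta$ with the following property. If $\tau>0$ and $c_\eta(1+3/\tau)^{2r+4}\le2^n$, then $\Delta/2^k$ lies in an interval of length $(1+4\tau+2\eta)2^g$ on some $X\times Y$ with $|X|,|Y|\ge2^{n-1}$.*

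*Proof.* Faithfulness says that $-2^n-D<\Delta-C<2^n-D$. Since $0\le D<2^n$, part 1 follows.

For part 2, fix an odd $b$ and let $a$ run through one residue class modulo $2^k$. Then $\Delta$ is constant, while $M=ab-\Delta$ runs through all multiples of $2^k$ modulo $2^n$. So $D$ takes both of the values $0$ and $2^n-2^k$. This gives $-2^n<\Delta-C<2^k$, the condition used in [1].

For part 3, put $Q=2^n$ and $U=(C-\Delta)/Q$. Let $\theta(a,b)$ be the fractional part of $ab/Q$. Since $y'/Q=\lfloor ab/Q\rfloor+\lfloor\theta+U\rfloor$, faithfulness implies

$$-\theta\le U<2-\theta. \tag{12}$$

The vectors $U(a,\cdot)-\frac12$ have maximum norm at most $\frac32$ and span a space of dimension at most $r+2$. By comparing volumes, a maximal $\tau$-separated subset of them has at most $K=(1+3/\tau)^{r+2}$ members. So $I$ splits into at most $K$ classes, within each of which these vectors differ by at most $2\tau$. Call a class *large* if it has at least $Q/(2K)$ elements. The union $X$ of the large classes has $|X|\ge Q/2$.

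Let $S$ be a large class, and let $J$ be $(0,\eta)$ or $(1-\eta,1)$. Call $b$ *bad* for $(S,J)$ if $\theta(a,b)\notin J$ for every $a\in S$. Take a smooth function $\phi$ on $\mathbb R/\mathbb Z$ with mean one and support in $J$. Put $c=\sum_j|j|^{1/2}|\hat\phi(j)|$, which is finite and can be taken the same for both intervals. With $Z_j(b)=\sum_{a\in S}\chi(jab/Q)$, a bad $b$ satisfies

$$0=\sum_{a\in S}\phi(ab/Q)=|S|+\sum_{j\ne0}\hat\phi(j)Z_j(b).$$

By orthogonality, for $j\neq0$,

$$\sum_{b\in I}|Z_j(b)|^2=Q\cdot\#\{(a,a')\in S^2:Q\mid j(a-a')\}\le Q|S||j| .$$

The triangle inequality in $\ell^2(I)$ shows that at most $c^2Q/|S|\le2c^2K$ values of $b$ are bad for $(S,J)$. Over all pairs $(S,J)$, at most $4c^2K^2$ values are bad. With $c_\eta=8c^2$, the remaining values form a set $Y$ with $|Y|\ge Q/2$.

For $(a,b)\in X\times Y$, the class of $a$ contains elements $a',a''$ with $\theta(a',b)<\eta$ and $\theta(a'',b)>1-\eta$. Applying (12) to them gives $-\eta-2\tau\le U(a,b)\le1+\eta+2\tau$. ∎

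**Theorem 8.** *Fix $R>1$ and $\eta>0$, and let $r=r(n)$ satisfy $2^{n/r}\to R$. For all sufficiently large $n$, the following hold for arrays with $r$ rows.*

1. *A faithful, commutative, truncated array exists for every $g\le n$ with $2^g\ge\big(\frac R{\pi e}+\eta\big)r$.*
2. *Every faithful truncated array has $2^g\ge\big(\frac{\nu(R)}\pi-\eta\big)r$.*
3. *Every faithful array has $2^g\ge\big(\frac{\nu(R)}{\pi\kappa(R)}-\eta\big)r$, where $\kappa(R)=\min\big\{3,\ 1+\frac{12}{\sqrt R-1}\big\}$.*

*Proof.* Part 1 follows from Theorem 6 and (11).

Suppose that part 2 or part 3 fails for infinitely many $n$. Along that sequence $g=O(\log r)$, so $2^{k/r}\to R$. Apply Theorem 3 to the sets given by Lemma 7, all of which have $\delta\ge\frac14$.

For a truncated array we may take $2T=2^g+1$, which contradicts the failure of part 2. For any array we may take $2T=3\cdot2^g$. Moreover, if $\tau>3/(\sqrt R-1)$ is fixed, then $(1+3/\tau)^{2r+4}=o(2^n)$. So we may also take $2T/2^g$ arbitrarily close to $1+12/(\sqrt R-1)$. This contradicts the failure of part 3. ∎

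By (6), all three thresholds are asymptotic to $Rr/(\pi e)$ as $R\to\infty$. In this limit, requiring commutativity costs nothing. We now let the number of rows vary freely.

**Theorem 9.** *Let $g^*(n,r)$ be the least number of guard columns of a faithful array with $r$ rows. With absolute implied constants,*

$$g^*(n,r)=\begin{cases}\log_2r+n/r+O(1),&\sqrt n\le r\le n,\\[2pt] \log_2n-\log_2\log_2(2r/n)+O(1),&n\le r\le2^n.\end{cases}$$

*The upper bounds are achieved by commutative truncated arrays.*

*Proof.* The exact product is a faithful $(1,0)$-array, so we may assume that $n$ is large.

**Upper bounds.** For $r\ge\sqrt n$ we have $k/(r-7)\le n/r+O(1)$. So Theorem 6 and (11) cover $\sqrt n\le r<2n$.

For $r\ge2n$, put $t=\lfloor\log_2(r/n)\rfloor$, so that $1\le t\le n$. Write each residue modulo $N=2^{\lfloor k/2\rfloor}$ with $\ell=\lceil\lfloor k/2\rfloor/t\rceil$ ordinary digits $a_i$ in radix $2^t$. The lift

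$$H(a,b)=\sum_{i<\ell}\big[a_i2^{ti}b/N\big]$$

has rank at most $\ell(2^t-1)$, and $\|H\|_\infty\le\ell/2$. Lemma 4 gives an array with at most $n(2^t-1)+2\le r$ rows and $|\Delta|/2^k\le\ell+\frac12\le2n/t$. Since $t\ge\frac13\log_2(2r/n)$, condition (11) gives the required bound.

**Lower bounds.** Take a faithful array with $g=g^*(n,r)$. By the upper bounds, $g=O(\sqrt n)$. Put $\rho=r+1$ and $d=12\cdot2^g$. By Lemma 7, we may apply Lemma 2 with $2T=3\cdot2^g$, $\delta=1$ and $s=1$. Since $3\pi\sinh1<11.08$, we have $\varepsilon<\frac12$, and therefore

$$\binom{\rho+d}d\ge2^{k-1}\ge2^{n/2}. \tag{13}$$

First let $r\ge n$. Write $z=\log_2(2r/n)\ge1$ and $d=\lambda n/z$. If $\lambda\le1$, then $1+\rho/d\le1+z2^z/\lambda\le4^z/\lambda$. Using $\binom{\rho+d}d\le(e(1+\rho/d))^d$ in (13) gives

$$n/2\le\lambda n\log_2(4e/\lambda).$$

So $\lambda$ is bounded below by a positive absolute constant. This is the second lower bound.

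Now let $\sqrt n\le r\le n$. Since $g^*(n,r)\ge g^*(n,n)$, we already know that $d=\Omega(n)$. Hence $\rho+d=O(d)$. Using $\binom{\rho+d}\rho\le(e(\rho+d)/\rho)^\rho$ in (13) gives $d=\Omega(\rho\,2^{(k-1)/\rho})$. Finally, $(k-1)/\rho=n/r-O(1)$, because $r\ge\sqrt n$ and $g=O(\sqrt n)$. ∎

In particular, polynomially many rows save at most $\log_2\log_2n+O(1)$ of the $\log_2n$ guard columns. A bounded number of guard columns requires $2^{\Omega(n)}$ rows.

## 4. Results

### 4.1. Comparison with Booth Recoding

Table 1 compares Booth recoding with the best array having the same $r$ and $k$, in the limit $r\to\infty$. The last column is the base-2 logarithm of the ratio of their worst-case errors, which is the gain measured in columns.

**Table 1.** Limiting error constants from Lemma 1 and Theorems 3 and 6.

| $R$ | Booth $E/r$ | Booth $\sigma/\sqrt r$ | Optimal $E/r$ and $\sigma/\sqrt r$ | Gain in columns |
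|---|---|---|---|---|
| 4 | 0.800 | 0.368 | 0.159 to 0.235 | 1.77 to 2.33 |
| 8 | 1.778 | 0.685 | 0.391 to 0.469 | 1.92 to 2.19 |
| 16 | 3.765 | 1.342 | 0.858 to 0.937 | 2.00 to 2.14 |
| $\to\infty$ | $\sim R/4$ | $\sim R/12$ | $\sim R/(2\pi e)$ | $\log_2(\pi e/2)\approx2.09$ |

The radix-4 design of [1] uses $n/2$ rows and requires $2^g\ge0.8k$. For large $n$, Theorem 8 shows that $2^g\ge0.235n$ suffices with the same number of rows, while retaining commutativity. It also shows that every faithful truncated array with that many rows needs $2^g\ge0.159n$.

Lemma 2 can be used at practical sizes too. For $n=64$, the design of [1] has 32 rows, $k=58$ and $E\approx23.2$. Taking $T=3.75$, $d=28$ and $s=0.6$ gives $\varepsilon<0.41$, whereas $\binom{61}{28}<0.67\cdot2^{58}$. So every $(32,58)$-array has $E>3.75$.

### 4.2. Explicit Recoders

Theorem 6 is an existence result. At large radix, its worst-case constant can be approached within the architecture (3) by changing only the recoder. Fix a lattice $L=G\mathbb Z^q$, and suppose that $2q$ divides $m$. The construction is as follows.

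1. Split $(a/R,\ a/R^2,\dots,a/R^m)$ into blocks of length $q$.
2. In the first half, reduce each block modulo $\mathbb Z^q$ to a vector $x$ minimizing $|Gx|$.
3. In the second half, read each block in reverse order and reduce it modulo $\mathbb Z^q$ to a vector $y$ minimizing $|G^{-T}y|$.
4. Call the resulting entries, in their original order, $\alpha_1,\dots,\alpha_m$, and form the digits (2).
5. Recode $b$ in the same way and build the array (3).

Ties are broken by a fixed rule depending only on the coset.

**Proposition 10.** *This commutative truncated array satisfies*

$$\frac{|\Delta|}{2^k}\le\left(\frac{\mu(L)\mu(L^*)}q\,R+c_G\right)m,$$

*where $c_G$ depends only on $G$.*

*Proof.* The sum $\sum_i\alpha_i\beta_{m+1-i}$ in (4) splits into $m/q$ inner products. Each pairs a vector $x$ from step 2 with a vector $y$ from step 3, and

$$|\langle x,y\rangle|=|\langle Gx,G^{-T}y\rangle|\le\mu(L)\mu(L^*).$$

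All $\alpha_j,\beta_j$ are bounded in terms of $G$, so the other sum in (4) has absolute value at most $c_Gm$. ∎

The coefficient of $R$ is $1/4$ for $L=\mathbb Z$, which is Booth recoding. The self-dual lattices $E_8$ and Leech have covering radii $1$ and $\sqrt2$ [18], and give $1/8$ and $1/12$. For large $q$, Fact B supplies lattices with both $L$ and $L^*$ good. By (8), their coefficient is at most $1/(2\pi e)+o(1)$.

Blocks of length two already give a gain. For $|Gx|^2=x_1^2+x_1x_2+x_2^2$, steps 2 and 3 produce points in the hexagons with vertices

$$\pm\tfrac13\{(1,1),(2,-1),(1,-2)\}\qquad\text{and}\qquad\pm\tfrac13\{(1,-1),(2,1),(1,2)\}.$$

Checking vertices gives $|\langle x,y\rangle|\le\frac13$ and $|x|^2,|y|^2\le\frac59$. By (4) and Cauchy–Schwarz,

$$E\le\left(\frac R6+\frac5{18}\right)m .$$

For large $m$ this beats Booth recoding at every radix $R\ge8$. The price is a larger digit set, since the bound on the digits grows from $R/2$ to $2(R+1)/3$.

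## 5. Conclusion

No recoding removes the logarithmic number of guard columns from an array with linearly many product rows. For a given row count, recoding can still reduce the error by a constant factor. As the word length and then the radix grow, the best possible factor relative to Booth recoding is $\pi e/2$ in the worst case and $\pi e/6$ in standard deviation. A single commutative array achieves both.

Three questions remain. At a fixed radix, the interval (10) does not determine the exact constant. For superlinear row counts, we have determined the number of guard columns but not the least standard deviation. Finally, our model charges nothing for the recoder or for the size of the digits. Synthesis would be needed to decide whether any recoder of Section 4.2 saves area or power.
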